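\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\par{\it Proof:} }{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Quasi-Leontief Games with Indivisible Goods:\\
The Exact Bound for Approximate Nash Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} A game with continuous individually quasi-Leontief payoff
functions on compact metrizable inf-semilattices is known to have a Nash point
if the order intervals are path-connected. We determine what remains of this
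theorem when nothing is assumed about the intervals. Fix positive numbers
$\lambda_{ij}$, $i\neq j$, and consider the games in which the payoff of player
$i$ rises by at most $\lambda_{ij}$ when player $j$ passes from a strategy to an
immediate successor. All these games have a pure profile at which each player
$i$ has regret at most $\eps_i$ if and only if the $n$ players can be split into
two groups such that, for every $i$, the sum of the $\lambda_{ij}$ over either
group is at most $\eps_i$. For $\lambda_{ij}=1$ the best common bound is exactly
$\lceil n/2\rceil$. The counterexamples are played on finite comprehensive
subsets of $\mathbb{N}^d$. If $d$ is prescribed, with $n\geqslant3$ and
$d\geqslant n^2$, the best bound for $\lambda_{ij}=1$ is of order
$\min\{n,\sqrt{n\ln d}\}$. If each payoff is quasi-Leontief only in the player's
own variable there is no bound at all, even for two players.

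\section{Introduction}

Let $n\geqslant2$ and let $\mathcal{G}=(u_i,X_i)_{i\in[n]}$ be an abstract game
in which each $X_i$ is a compact inf-semilattice (nonempty, Hausdorff, with
$\wedge$ continuous) and each $u_i:\prod_jX_j\to\mathbb{R}$ is continuous.
Following Briec, Liang and Horvath \cite{blh1}, a function $u$ of one variable is
quasi-Leontief if every set $\{x':u(x')\geqslant u(x)\}$ has the form
$\{x':x'\geqslant x^\circ\}$. For a continuous function on a compact
inf-semilattice this amounts to being {\bf inf-preserving}:
$$u(x\wedge x')=\min\{u(x),u(x')\}.$$
One implication is Lemma 2.3.1 of \cite{blh1}; the other holds because a compact
sub-semilattice has a smallest element. A function on a product is individually
quasi-Leontief if it is quasi-Leontief in each of its variables. When all the
$u_i$ have this property we call $\mathcal{G}$ a {\bf compact game}. If moreover
each $X_i$ is a finite comprehensive (downward closed) subset of some
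$\mathbb{N}^d$, we call it an {\bf integer game with $\boldsymbol d$ goods}.

\medskip\noindent
The {\bf regret} of player $i$ at $x$ is
$$r_i(x)=\max_{z\in X_i}u_i(x_{-i};z)-u_i(x),$$
so that the Nash points are the common zeros of the $r_i$. A {\bf gap} of $X_j$
is a pair $a<b$ with $[a,b]=\{a,b\}$. In an integer game a gap is one additional
unit of one good. The {\bf jump} $J_{ij}$ is the supremum of
$u_i(x_{-j};b)-u_i(x_{-j};a)$ over all $x_{-j}$ and all gaps $a<b$ of $X_j$; it
is $0$ if there are no gaps. Throughout, $\lambda$ is a nonnegative $n\times n$
matrix with zero diagonal, $\lambda_i(A)=\sum_{j\in A}\lambda_{ij}$, and
$\eps\in\mathbb{R}^n_+$. A game is {\bf $\boldsymbol\lambda$-bounded} if
$J_{ij}\leqslant\lambda_{ij}$ for $i\neq j$, and it has {\bf unit jumps} if
$J_{ij}\leqslant1$ for $i\neq j$. An {\bf $\boldsymbol\eps$-Nash point} is a
point $x$ with $r_i(x)\leqslant\eps_i$ for all $i$.

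\bigskip
In Section 3 of \cite{blh2}, Briec, Liang and Horvath deduce from a theorem of
Luo \cite{luo} that a compact game has a Nash point if the $X_i$ are metrizable
and have path-connected intervals. Such semilattices have no gaps, so indivisible
goods are excluded. We ask how far this existence theorem extends once gaps are
allowed; the efficiency of Nash points, also studied in \cite{blh2}, is not
considered here. The answer is the following condition.

\medskip\noindent
$(P)$\quad{\it There is a partition $[n]=A\cup B$, one part possibly empty, such
that $\lambda_i(A)\leqslant\eps_i$ and $\lambda_i(B)\leqslant\eps_i$ for all
$i\in[n]$.}

\medskip
In section \ref{seccompact} we show that, under $(P)$, every $\lambda$-bounded
compact game has an $\eps$-Nash point. The case $\lambda=0$ gives back the
theorem of \cite{blh2}.

\medskip
In section \ref{secinteger}, which contains the main construction, we show that
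this cannot be improved for any matrix with positive off-diagonal entries:
whenever $(P)$ fails, some $\lambda$-bounded integer game has no $\eps$-Nash
point. For unit jumps the best common bound on the regrets is $\lceil n/2\rceil$.

\medskip
In section \ref{secother} we find the order of the best bound for unit jumps,
$n\geqslant3$ players and $d\geqslant n^2$ goods. We also show that no bound
exists if $u_i$ is quasi-Leontief only in $x_i$, although this is all that the
argument through Luo's theorem uses.

\bigskip
The existence theorems of \cite{hl,luo,bh,radul} rest on abstract convexities and
give no estimate in the presence of gaps. The closest quantitative work that we
know of is that of Azrieli and Shmaya \cite{as}. They assume that an
{\it arbitrary} change of strategy by one opponent moves a payoff by at most $1$.
With $m$ strategies per player they obtain regret $\sqrt{8n\ln(2mn)}$, and they
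show that regret of order $n$ is unavoidable when $m$ is unrestricted. Here only
the effect of a single unit is bounded. The total influence of one player on
another can be arbitrarily large, so their theorem does not apply. Condition
$(P)$ is a discrepancy condition; for a different link between discrepancy and
approximate equilibria see Arieli and Babichenko \cite{ab}.

\section{Compact games}\label{seccompact}

In this section $\mathcal{G}$ is a $\lambda$-bounded compact game and $\eta>0$ is
fixed. For $a,b\in X_j$ write $a\approx b$ if
$$|u_i(x_{-j};a)-u_i(x_{-j};b)|\leqslant\lambda_{ij}+\eta
\quad\hbox{for all $i\neq j$ and all $x_{-j}$.}$$
This relation is reflexive and symmetric, and it has three further properties:

\medskip\noindent
$(R1)$ each $a$ has a neighbourhood all of whose points are related to $a$;

\noindent
$(R2)$ the two ends of a gap are related;

\noindent
$(R3)$ if $a\approx b$ and $a'\approx b'$ then $a\wedge a'\approx b\wedge b'$.

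\medskip\noindent
The first follows from continuity and compactness, the second from the definition
of $J_{ij}$, and the third from the fact that $u_i$ is inf-preserving in $x_j$.
By compactness we can also fix nonempty finite sets $D_i\subset X_i$ such that
\begin{equation}\label{eqD}
\max_{a\in D_i}u_i(x_{-i};a)\geqslant\max_{z\in X_i}u_i(x_{-i};z)-\eta
\quad\hbox{for all }x_{-i}.
\end{equation}
If the $X_i$ are finite, all this holds with $\eta=0$ and $D_i=X_i$, and so do
the three lemmas below.

\subsection{A substitute for paths}

\begin{lem}\label{ladder}
If $a\leqslant b$ in $X_j$, there is a finite sequence
$a=c_0\leqslant\dots\leqslant c_m=b$ with $c_{k-1}\approx c_k$ for all $k$.
\end{lem}

\begin{pf}
Let $C$ be a maximal chain of $[a,b]$. It consists of the points of $[a,b]$ that
are comparable with every point of $C$, so it is compact and contains $a$ and
$b$. Let $C_0$ be the set of points that can be reached from $a$ by a sequence of
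the required kind lying in $C$. If $c\in C_0$, $c'\in C$ and $c'\leqslant c$,
taking the inf of each term with $c'$ shows, by $(R3)$, that $c'\in C_0$.
Consequently every point of $C$ related to a point of $C_0$ is in $C_0$. By
$(R1)$, $C_0$ is open and closed in $C$.

If $b\notin C_0$, the compact chain $C_0$ has a largest element $c$ and the
compact chain $C\setminus C_0$ has a smallest element $c'>c$. By maximality of
$C$ this pair is a gap. Then $(R2)$ gives $c'\in C_0$, a contradiction.
\end{pf}

Let $\Delta(D_j)$ be the simplex of probability vectors on $D_j$ and let
$\Delta=\prod_j\Delta(D_j)$. With path-connected intervals one maps a simplex
continuously into the semilattice, as Horvath and Llinares do in \cite{hl}. We
use instead a random point whose law is continuous. It is obtained by the
familiar device of rounding several numbers at one common threshold.

\begin{lem}\label{round}
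There is a map $\xi_j:\Delta(D_j)\times(0,1)\to X_j$ with finite range such that,
for all $p\in\Delta(D_j)$:

\medskip\noindent
$(1)$ $\xi_j(p,\theta)\geqslant\bigwedge\supp p$ for all $\theta$;

\noindent
$(2)$ if $\theta\leqslant\theta'$ then $\xi_j(p,\theta)\geqslant\xi_j(p,\theta')$
and $\xi_j(p,\theta)\approx\xi_j(p,\theta')$;

\noindent
$(3)$ for all but finitely many $\theta$, $\xi_j(\cdot,\theta)$ is constant near
$p$.
\end{lem}

\begin{pf}
For $a,b\in D_j$, Lemma \ref{ladder} gives
$a=\gamma_{ab}(0)\geqslant\dots\geqslant\gamma_{ab}(m)=a\wedge b$ with
consecutive terms related. By repeating terms we can use one $m\geqslant1$ for
all pairs. Put $w_a=p_a/\max_bp_b$. When $w_a\geqslant1/2$ let
$$k_{ab}=\big\lfloor m\min\{2w_a-1,\,2w_b\}+\theta\big\rfloor\in\{0,\dots,m\},$$
and define
$$\xi_j(p,\theta)=\bigwedge_{a:\,w_a\geqslant1/2}\ \bigwedge_{b\in D_j}
\gamma_{ab}(k_{ab}).$$
The term of index $(a,b)$ is at least $a\wedge b$, and it equals $a$ if $p_b=0$.
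This gives $(1)$. Each $k_{ab}$ is nondecreasing in $\theta$ and varies by at
most $1$, so $(R3)$ gives $(2)$.

For $(3)$, discard the $\theta$ for which one of the numbers inside
$\lfloor\cdot\rfloor$ is an integer. A small change of $p$ then leaves these
integer parts unchanged. The only terms that can appear or disappear are those
with $w_a=1/2$ at $p$, and they are equal to $a$. They do not affect the inf: if
$w_c=1$ then $k_{ca}=m$, so the term $c\wedge a$ is present throughout.
\end{pf}

\begin{lem}\label{fixed}
For $i\in[n]$ let $v_i:X_i\times\Delta\to\mathbb{R}$ be inf-preserving in the
first variable and continuous in the second. Then there is $p\in\Delta$ such that
$v_i(\xi_i(p_i,\theta),p)\geqslant v_i(a,p)$ for all $i$, all $\theta$ and all
$a\in D_i$.
\end{lem}

\begin{pf}
The map $p\mapsto\prod_i\Delta\big(\arg\!\max(v_i(\cdot,p);D_i)\big)$ has a
closed graph and nonempty convex values. By Kakutani's theorem it has a fixed
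point $p$. The inf-preserving function $v_i(\cdot,p)$ is isotone and takes the
value $\max_{a\in D_i}v_i(a,p)$ at $\bigwedge\supp p_i$. Now apply $(1)$ of Lemma
\ref{round}.
\end{pf}

\subsection{Approximate Nash points of compact games}

The two groups of players will round in opposite directions, as in the antithetic
variates of Hammersley and Morton \cite{hm}.

\begin{thm}\label{upper}
If $(P)$ holds then every $\lambda$-bounded compact game has an $\eps$-Nash
point.
\end{thm}

\begin{pf}
Let $\zeta(p,\theta)$ be the profile whose $j$-th coordinate is
$\xi_j(p_j,\theta)$ for $j\in A$ and $\xi_j(p_j,1-\theta)$ for $j\in B$. All
these profiles lie in a finite set $Y$. Let $\nu_p$ be the law of
$\zeta(p,\theta)$ when $\theta$ is uniform on $(0,1)$. By $(3)$ of Lemma
\ref{round} and dominated convergence, each $\nu_p(y)$ is continuous in $p$.

Suppose that $\nu_p(y)>0$ and $\nu_p(y')>0$. By $(2)$ of Lemma \ref{round},
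$y_j\approx y'_j$ for all $j$, and $y'_j\leqslant y_j$ for all $j$ in one of the
two groups. Passing from $y_{-i}$ to $y'_{-i}$ one coordinate at a time, only the
other group can raise $u_i$. Hence
\begin{equation}\label{eqanti}
u_i(y'_{-i};z)\leqslant u_i(y_{-i};z)+\eps_i+n\eta\quad\hbox{for all }z\in X_i.
\end{equation}
Take $H\geqslant\max u_i-\min u_i$ for all $i$, and apply Lemma \ref{fixed} to
$$v_i(z,p)=\min_{y\in Y}\Big\{u_i(y_{-i};z)+H\big(1-|Y|\,\nu_p(y)\big)^+\Big\}.$$
For the resulting $p$ choose $y^\star$ with $\nu_p(y^\star)\geqslant1/|Y|$. Then
$$v_i(z,p)\leqslant u_i(y^\star_{-i};z)\leqslant v_i(z,p)+\eps_i+n\eta .$$
The first inequality comes from the term $y=y^\star$. For the second, use
(\ref{eqanti}) on the terms with $\nu_p(y)>0$ and the choice of $H$ on the
others. Since $y^\star_i$ is a value of $\xi_i(p_i,\cdot)$, we get for all
$a\in D_i$
$$u_i(y^\star_{-i};a)-\eps_i-n\eta\leqslant v_i(a,p)\leqslant v_i(y^\star_i,p)
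\leqslant u_i(y^\star).$$
By (\ref{eqD}), $r_i(y^\star)\leqslant\eps_i+(n+1)\eta$. As $\eta$ was arbitrary,
the minimum of the continuous function $\max_i(r_i-\eps_i)$ on the compact space
$\prod_jX_j$ is at most $0$.
\end{pf}

\section{Integer games without approximate Nash points}\label{secinteger}

Until the end of the proof of Theorem \ref{lower} we assume that $\lambda_{ij}>0$
for $i\neq j$ and that $(P)$ fails. There are finitely many partitions, so we can
fix $\delta>0$ such that every partition $[n]=A\cup B$ admits a player $i$ with
\begin{equation}\label{eqfail}
\max\{\lambda_i(A),\lambda_i(B)\}\geqslant\eps_i+2\delta.
\end{equation}
Put $\Lambda=\max_i\lambda_i([n])$ and $R=\Lambda+\max_i\eps_i+2\delta$. For a
finite set $I$ let
$$W(I)=\{w\in[0,1]^I:\min w=0\}.$$
All norms are sup norms, $\av$ denotes the arithmetic mean, and $\one[\cdot]$ is
the indicator of a condition.

In the game to be built, the strategy of each player determines a signal and a
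forecast of the effect of the other signals on his payoff. At an $\eps$-Nash
point the forecasts have to be nearly right, while the signals have to follow a
rule that makes them wrong. We begin with the rule.

\subsection{Signals and forecasts}

Let $K$ be a positive integer, $T=[K]^n$ and $\Omega=W(T)^n$. The elements of
$\Omega$ are the {\bf forecasts}. For $s,t\in T$ and $\omega\in\Omega$ put
$$f_i(t,s)=\sum_{j\neq i}\lambda_{ij}\one[s_j\geqslant t_j]\in[0,\Lambda],\qquad
e_i(t,s,\omega)=f_i(t,s)+R\,\omega_i(t).$$
Let $L(\omega)$ be the set of $s\in T$ such that
$$\max_{t}e_i(t,s,\omega)-\min_te_i(t,s,\omega)\leqslant\eps_i+\delta
\quad\hbox{for all }i\in[n].$$

\begin{lem}\label{thin}
There is an integer $N$, independent of $K$, with the following property. For
every $\omega\in\Omega$ there are sets $C_1,\dots,C_n\subset[K]$, of at most $N$
elements each, such that every $s\in L(\omega)$ has $s_j\in C_j$ for some $j$.
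\end{lem}

\begin{pf}
Take an integer $r>1+\Lambda/\delta$ and let $N=r^{2^n}$. Choose a maximal family
of points of $L(\omega)$ any two of which differ in every coordinate, and let
$C_j$ be the set of their $j$-th coordinates. By maximality it is enough to show
that the family has fewer than $N$ members.

Suppose not. By the Erd\H{o}s--Szekeres theorem \cite{es}, a sequence of $l^2$
distinct numbers has a monotone subsequence of length $l$. Applying it to each
coordinate in turn, we find $s^1,\dots,s^r\in L(\omega)$ along which every
coordinate is strictly monotone. Let $A$ be the set of decreasing coordinates and
$B$ that of the increasing ones. Reversing the sequence exchanges $A$ and $B$, so
by (\ref{eqfail}) we may assume that $\lambda_i(A)\geqslant\eps_i+2\delta$ for
some $i$. Put $c_k=\max_te_i(t,s^k,\omega)$. For $k<r$ the choice $t=s^k$ gives
$$\lambda_i(A)=e_i(s^k,s^k,\omega)-e_i(s^k,s^{k+1},\omega)
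\leqslant c_k-(c_{k+1}-\eps_i-\delta).$$
Thus $c_k-c_{k+1}\geqslant\delta$, and $c_1-c_r\geqslant(r-1)\delta>\Lambda$.
This is impossible since $0\leqslant f_i\leqslant\Lambda$.
\end{pf}

From now on $K=2nN$. Each player will know the forecast only approximately, and
the sets $C_j$ need not be stable under small changes of $\omega$. Averaging them
removes this difficulty.

\begin{lem}\label{rule}
There are maps $\sigma_j:\Omega\to[K]$ and a number $\eta\in(0,1)$ with
$4R\eta\leqslant\delta$ such that, if $\omega,\omega^1,\dots,\omega^n\in\Omega$
and $\|\omega^j-\omega\|\leqslant2\eta$ for all $j$, then
$$\big(\sigma_1(\omega^1),\dots,\sigma_n(\omega^n)\big)\notin L(\omega).$$
\end{lem}

\begin{pf}
For each of the finitely many $s\in T$ the set $\{\omega:s\in L(\omega)\}$ is
closed. So each $\omega^0$ has an open neighbourhood on which
$L(\omega)\subset L(\omega^0)$. Cover the compact space $\Omega$ by finitely many
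such neighbourhoods $U_\alpha$. Let $C^\alpha_j$ be the sets given by Lemma
\ref{thin} for their centres, and let $(\phi_\alpha)$ be a subordinate continuous
partition of unity. Put
$$c_j(k,\omega)=\sum_\alpha\phi_\alpha(\omega)\one[k\in C_j^\alpha].$$
If $s\in L(\omega)$ then $\sum_jc_j(s_j,\omega)\geqslant1$. On the other hand
$\sum_{k\in[K]}c_j(k,\omega)\leqslant N$, so we can choose $\sigma_j(\omega)$
with $c_j(\sigma_j(\omega),\omega)\leqslant1/(2n)$. By uniform continuity, for
all small enough $\eta$, $\|\omega^j-\omega\|\leqslant2\eta$ implies
$c_j(\sigma_j(\omega^j),\omega)<1/n$. The sum over $j$ is then less than $1$.
\end{pf}

\subsection{The game}

Choose a finite set $Q\subset W(T)$ and a map $\rho:W(T)\to Q$ with
$\|\rho(w)-w\|\leqslant\eta$. The set of {\bf messages} is $\Pi=T\times Q$; fix a
total order on it and put $m=|\Pi|$. For $\beta\in W(\Pi)$ define
$\pi\beta\in W(T)$ by $\pi\beta(t)=\min_{w\in Q}\beta(t,w)$. The map $\pi$ does
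not increase distances. Put
$$E=\max_{i\neq j}\frac{\eps_i+R}{\lambda_{ij}},$$
take an integer $q\geqslant(E+m+1)/\eta$, and let $M=mq$. The set of
{\bf readings} is
$$G=\big\{g\in\{0,\dots,q\}^\Pi:\min g=0\big\}.$$

The set of {\bf goods} of player $i$ is $O_i=T\times G^{[n]\setminus\{i\}}$. We
number the players modulo $n$. To a good $o=(t,(g_j)_{j\neq i})\in O_i$ we
attach:

\medskip\noindent
$(1)$ a message $\mu(o)=\big(t,\rho(\pi(g_{i-1}/q))\big)\in\Pi$;

\medskip\noindent
$(2)$ a forecast $\hat\omega^o\in\Omega$, where $\hat\omega^o_j=\pi(g_j/q)$ for
$j\neq i$, and $\hat\omega^o_i$ is the $Q$-component of the first zero of
$g_{i+1}$;

\medskip\noindent
$(3)$ a signal $\sigma(o)=\sigma_i(\hat\omega^o)\in[K]$.

\medskip\noindent
The second component of a message serves to send the forecast of player $i$ back
to him through player $i+1$.

Let $\kappa>0$ be arbitrary and let $H$ be an integer with
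$\kappa H\geqslant\Lambda(2M+1)+R$. The strategy space
$$X_i=\big\{x_i\in\{0,\dots,M+H\}^{O_i}:\min x_i=0\big\}$$
is a finite comprehensive subset of $\mathbb{N}^{O_i}$. For $g\in G$,
$\tau\in[K+1]$ and $x_j\in X_j$ define the integer
\begin{equation}\label{eqpsi}
\Psi_j(g,\tau;x_j)=\sum_{p\in\Pi}g(p)+
\min_{o\in O_j}\Big\{x_j(o)-m\,g(\mu(o))+\one[\sigma(o)\geqslant\tau]\Big\}.
\end{equation}
Since $x_j$ has a zero, the minimum lies in $[-M,1]$, and so
$-M\leqslant\Psi_j\leqslant M+1$. For $o=(t,(g_j)_{j\neq i})\in O_i$ put
$$F_i(o;x_{-i})=\sum_{j\neq i}\lambda_{ij}\Psi_j(g_j,t_j;x_j)
+R\,\hat\omega^o_i(t).$$
Two values of $F_i$ differ by at most $\kappa H$. The payoff functions are
$$u_i(x)=\min_{o\in O_i}\Big\{F_i(o;x_{-i})+\kappa\big(x_i(o)-M\big)^+\Big\}.$$

\begin{lem}\label{isgame}
This is a $\lambda$-bounded integer game, and $J_{ii}\leqslant\kappa$ for all
$i$.
\end{lem}

\begin{pf}
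A minimum of nondecreasing functions of single coordinates is inf-preserving.
This applies to $u_i$ as a function of $x_i$ and to $\Psi_j$ as a function of
$x_j$. For $j\neq i$, as a function of $x_j$, $u_i$ is a minimum of functions of
the form $\lambda_{ij}\Psi_j+\hbox{constant}$, so it is inf-preserving too. One
more unit in $x_j$ raises each $\Psi_j$ by at most $1$, hence $u_i$ by at most
$\lambda_{ij}$. One more unit in $x_i$ raises $u_i$ by at most $\kappa$.
\end{pf}

Formula (\ref{eqpsi}) has two tasks. Like a proper scoring rule, it rewards a
correct reading of $x_j$; it also transmits a signal through a jump of height
exactly $1$. Both have to be placed under one minimum, because a sum of two
inf-preserving functions of $x_j$ is in general not inf-preserving.

\subsection{The exact bound}

In the next four lemmas we suppose that this game has an $\eps$-Nash point $x$,
and we drop $x$ from $\Psi_j$ and $F_i$. Call $o\in O_i$ {\bf active} if
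$x_i(o)\leqslant M$; then $u_i(x)\leqslant F_i(o)$. For any $o'\in O_i$, the
strategy equal to $0$ at $o'$ and to $M+H$ elsewhere earns $F_i(o')$. Therefore
\begin{equation}\label{eqactive}
F_i(o')\leqslant F_i(o)+\eps_i\quad\hbox{for all $o'\in O_i$ and all active
$o\in O_i$.}
\end{equation}
For $p\in\Pi$ let
$$b_j(p)=\min\big(\{M\}\cup\{x_j(o):o\in O_j,\ \mu(o)=p\}\big).$$
Put $\beta_j=b_j/M\in W(\Pi)$, $\omega_j=\pi\beta_j$ and
$\omega=(\omega_1,\dots,\omega_n)\in\Omega$. Notice that
\begin{equation}\label{eqmess}
\hbox{if $\beta_j(p)<1$ then $p$ is the message of an active good of player $j$.}
\end{equation}
Finally let $\Psi_j^\star(\tau)=\max_{g\in G}\Psi_j(g,\tau)$.

\begin{lem}\label{read}
If $\Psi_j(g,\tau)\geqslant\Psi^\star_j(\tau)-E$ for some $\tau$, then
$\|g/q-\beta_j\|\leqslant\eta$.
\end{lem}

\begin{pf}
For any $g\in G$ put $h=b_j-mg$ and $\ell(g)=\av h-\min h$. The number
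$\min_o\{x_j(o)-mg(\mu(o))\}$ is at most $0$, whereas $M-mg(p)\geqslant0$ for all
$p$. Hence this number equals $\min h$. Also $\sum_pg(p)=\av b_j-\av h$. So, for
every $\tau$,
$$\av b_j-\ell(g)\leqslant\Psi_j(g,\tau)\leqslant\av b_j-\ell(g)+1 .$$
The reading $g^0=\lfloor b_j/m\rfloor\in G$ has $\ell(g^0)\leqslant m$. A reading
$g$ as in the statement therefore has $\ell(g)\leqslant E+m+1\leqslant q\eta$.
Now $h\geqslant0$ at a zero of $g$ and $h\leqslant0$ at a zero of $b_j$, so
$$\|h\|\leqslant\max h-\min h\leqslant m\,\ell(g)\leqslant M\eta.$$
Divide by $M$.
\end{pf}

Call a good $(t,(g_j)_{j\neq i})\in O_i$ {\bf accurate} if
$\|g_j/q-\beta_j\|\leqslant\eta$ for all $j\neq i$.

\begin{lem}\label{accurate}
Active goods are accurate, and $\|\hat\omega^o-\omega\|\leqslant2\eta$ for every
accurate good $o$.
\end{lem}

\begin{pf}
Let $o=(t,(g_j)_{j\neq i})\in O_i$. Replacing $g_j$ by a maximizer of
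$\Psi_j(\cdot,t_j)$ raises $F_i$ by at least
$\lambda_{ij}\big(\Psi^\star_j(t_j)-\Psi_j(g_j,t_j)\big)-R$. If $o$ is active,
this is at most $\eps_i$ by (\ref{eqactive}), and Lemma \ref{read} applies.

Now let $o$ be accurate. For $j\neq i$ we have
$\|\hat\omega^o_j-\omega_j\|\leqslant\eta$, because $\pi$ does not increase
distances. The first zero $p$ of $g_{i+1}$ satisfies
$\beta_{i+1}(p)\leqslant\eta<1$. By (\ref{eqmess}) it is the message of an
active, hence accurate, good $(t',g')$ of player $i+1$. Thus
$\hat\omega_i^o=\rho(\pi(g'_i/q))$, which is within $2\eta$ of
$\pi\beta_i=\omega_i$.
\end{pf}

\begin{lem}\label{signal}
For each $j$ there are an integer $a_j$ and $s_j\in[K]$ such that
$\Psi_j^\star(\tau)=a_j+\one[s_j\geqslant\tau]$ for all $\tau\in[K+1]$. Moreover
$s_j$ is the signal of an active good of player $j$.
\end{lem}

\begin{pf}
Each $\Psi_j(g,\cdot)$ is integer valued and nonincreasing, and
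$\Psi_j(g,1)=\Psi_j(g,K+1)+1$. These three properties pass to $\Psi^\star_j$,
which proves the first claim.

Take $g$ with $\Psi_j(g,s_j)=a_j+1$. Then
$\Psi_j(g,s_j+1)\leqslant a_j$. Let $o$ attain the minimum in (\ref{eqpsi}) for
$\tau=s_j+1$. If $\sigma(o)\neq s_j$, the term of $o$ would have the same value
for $\tau=s_j$, giving $\Psi_j(g,s_j)\leqslant a_j$. So $\sigma(o)=s_j$. The
minimum for $\tau=s_j$ is at most $1$, so the minimum for $\tau=s_j+1$ is at most
$0$. Hence $x_j(o)\leqslant mg(\mu(o))\leqslant M$.
\end{pf}

\begin{lem}\label{right}
The point $s=(s_1,\dots,s_n)$ belongs to $L(\omega)$.
\end{lem}

\begin{pf}
Fix $i$, and write $e(t)=e_i(t,s,\omega)$ and $a=\sum_{j\neq i}\lambda_{ij}a_j$.
Let $t\in T$ satisfy $\omega_i(t)<1$. By (\ref{eqmess}) there is an active good
$o\in O_i$ with first component $t$. Lemmas \ref{accurate} and \ref{signal} give
$$F_i(o)\leqslant a+e(t)+2R\eta.$$
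Given any $t'\in T$, choose $g'_j$ maximizing $\Psi_j(\cdot,t'_j)$ for each
$j\neq i$. The good $o'=(t',g')$ is accurate by Lemma \ref{read}, so the same two
lemmas give
$$F_i(o')\geqslant a+e(t')-2R\eta.$$
From (\ref{eqactive}) and $4R\eta\leqslant\delta$ we obtain
\begin{equation}\label{eqosc}
e(t')\leqslant e(t)+\eps_i+\delta\quad\hbox{for all $t'$, whenever }
\omega_i(t)<1.
\end{equation}
Taking for $t$ a zero of $\omega_i$, we get
$R\,\omega_i(t')\leqslant\Lambda+\eps_i+\delta<R$ for all $t'$. So $\omega_i<1$
everywhere, and (\ref{eqosc}) holds for all $t$ and $t'$.
\end{pf}

\begin{thm}\label{lower}
Assume that:

\medskip\noindent
$(1)$ $\lambda_{ij}>0$ for all $i\neq j$;

\noindent
$(2)$ condition $(P)$ fails.

\medskip\noindent
Then for every $\kappa>0$ there is a $\lambda$-bounded integer game, with
$J_{ii}\leqslant\kappa$ for all $i$, that has no $\eps$-Nash point.
\end{thm}

\begin{pf}
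Suppose that the game of Lemma \ref{isgame} has an $\eps$-Nash point. By Lemmas
\ref{signal} and \ref{accurate}, each $s_j$ equals $\sigma_j(\omega^j)$ for some
$\omega^j\in\Omega$ with $\|\omega^j-\omega\|\leqslant2\eta$. Lemma \ref{rule}
gives $s\notin L(\omega)$, contradicting Lemma \ref{right}.
\end{pf}

Together, Theorems \ref{upper} and \ref{lower} give the main result.

\begin{thm}\label{main}
Let $n\geqslant2$, let $\lambda_{ij}>0$ for all $i\neq j$, and let
$\eps\in\mathbb{R}^n_+$. The following are equivalent:

\medskip\noindent
$(a)$ every $\lambda$-bounded compact game has an $\eps$-Nash point;

\noindent
$(b)$ every $\lambda$-bounded integer game has an $\eps$-Nash point;

\noindent
$(c)$ condition $(P)$ holds.
\end{thm}

\begin{cor}\label{half}
Every compact game with $n\geqslant2$ players and unit jumps has a point at which
all regrets are at most $\lceil n/2\rceil$. No smaller number has this property,
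even for integer games.
\end{cor}

\begin{pf}
For the first claim, split the players as evenly as possible. For the second,
take any partition, with $|A|\geqslant|B|$. A player $i\in B$ has
$\lambda_i(A)=|A|\geqslant\lceil n/2\rceil$. If $B$ is empty, every player has
$\lambda_i(A)=n-1\geqslant\lceil n/2\rceil$.
\end{pf}

Positivity cannot simply be dropped from Theorem \ref{main}. If $n=2$,
$\lambda_{12}=1$ and $\lambda_{21}=0$, then in a $\lambda$-bounded integer game
$u_2$ does not depend on $x_1$. A Nash point exists, although $(P)$ fails for
$\eps=0$.

\section{Two other classes of games}\label{secother}

\subsection{Games with a given number of goods}

The games of section \ref{secinteger} have very many goods. Let $\varrho(n,d)$ be
the supremum of $\min_x\max_ir_i(x)$ over the integer games with $n$ players, $d$
goods and unit jumps. We will see that regret of order $n$ requires exponentially
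many goods, and that exponentially many suffice. The upper bound uses
concentration of measure, as in \cite{as}, but the union bound runs over goods
rather than strategies.

\begin{lem}\label{goodsup}
For $n\geqslant2$ and $d\geqslant1$, $\varrho(n,d)\leqslant\sqrt{2n\ln(2nd)}$.
\end{lem}

\begin{pf}
We use section \ref{seccompact} with $\eta=0$ and $D_i=X_i$. For $k\in[d]$ and
$t\in\mathbb{N}$ let
$$\varphi_{i,k,t}(x_{-i})=\max\{u_i(x_{-i};z):z\in X_i,\ z(k)\leqslant t\},$$
which is nondecreasing in $t$. We have
$u_i(x_{-i};z)=\min_k\varphi_{i,k,z(k)}(x_{-i})$. Indeed $z$ competes in each of
these $d$ maxima, and the inf of $d$ corresponding maximizers is below $z$.

For $p\in\Delta$ let $y_j=\xi_j(p_j,\theta_j)$, with $\theta_1,\dots,\theta_n$
independent and uniform on $(0,1)$, and put
$v_i(z,p)=\min_k\mathbb{E}\,\varphi_{i,k,z(k)}(y_{-i})$. This function is
inf-preserving in $z$ and, by Lemma \ref{round}, continuous in $p$. Fix $p$ as in
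Lemma \ref{fixed}. Let $V_i$ be the maximum of $v_i(\cdot,p)$ and $z_i$ its
smallest maximizer. Every value of $y_i$ is a maximizer, so
$$u_i(y)\geqslant\min_k\varphi_{i,k,z_i(k)}(y_{-i}),$$
and each random variable on the right has mean at least $V_i$.

Let $t_{ik}$ be the largest $t\in\{z(k):z\in X_i\}$ with
$\mathbb{E}\,\varphi_{i,k,t}(y_{-i})\leqslant V_i$, for those $k$ for which there
is one. Every $z\in X_i$ has $z(k)\leqslant t_{ik}$ for some such $k$, so
$$\max_zu_i(y_{-i};z)\leqslant\max_k\varphi_{i,k,t_{ik}}(y_{-i}),$$
and each random variable on the right has mean at most $V_i$.

At most $2nd$ random variables occur. Each is a function of $n-1$ of the
$\theta_j$ and, by $(2)$ of Lemma \ref{round}, changes by at most $1$ when one of
them changes. By McDiarmid's inequality \cite{mcd}, such a function deviates from
its mean by more than $a$ in a prescribed direction with probability at most
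$e^{-2a^2/(n-1)}$. For $a=\sqrt{(n/2)\ln(2nd)}$ this is less than $1/(2nd)$. So
some value of $y$ has all regrets at most $2a$.
\end{pf}

\begin{lem}\label{goodslow}
Let $h\geqslant1$, $\Gamma>0$ and $v^1,\dots,v^D\in\{\pm1\}^h$ be such that
$\sum_kv^k=0$ and $\max_k\langle v^k,s\rangle\geqslant\Gamma$ for all
$s\in\{\pm1\}^h$. Then $\varrho(h+2,D)\geqslant\Gamma/4$.
\end{lem}

\begin{pf}
Let $M$ be a large integer, $L=DM$ and $I_j=\{k:v^k_j=-1\}$, so that
$|I_j|=D/2$. The strategies are as follows.

\medskip\noindent
Player $j\leqslant h$ chooses $(z_j,b_j)\in\{0,\dots,2L\}^{I_j}\times\{0,1\}$,
subject to $\av z_j\leqslant L$ if $b_j=1$. We write $s_j=2b_j-1$.

\noindent
Player $h+1$ chooses $x\in\{0,\dots,M\}^D$ with $\min x=0$.

\noindent
Player $h+2$ chooses $y\in\mathbb{N}^D$ with $\av y\leqslant M$.

\medskip\noindent
The payoffs are
\begin{align*}
u_j&=\min\Big\{\min_{k\in I_j}\big(z_j(k)+y(k)\big),\ L+M+Lb_j\Big\},\\
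u_{h+1}&=\min_{k:\,x(k)<M}\ \tfrac14\sum_{j\leqslant h}(v^k_j+1)s_j,\qquad
u_{h+2}=\min_k\big(y(k)+x(k)\big).
\end{align*}
The strategy spaces are comprehensive, with at most $D$ goods each. Every payoff
is inf-preserving in every variable, and the game has unit jumps. Suppose that
all regrets are less than $\Gamma/4$ at some point. Put $p_k=M-x(k)$, so that
$p_k\geqslant0$ and $\sum_kp_k\geqslant M$. Below, $O(1)$ is a quantity bounded
independently of $M$.

Player $h+2$ can earn $\lfloor M+\av x\rfloor$. So every $y(k)+x(k)$ is at least
$M+\av x-O(1)$, while their mean is at most $M+\av x$. It follows that
$y(k)=M+p_k-\av p+O(1)$. If $\bar y_j$ is the mean of $y$ over $I_j$, then
$$\bar y_j-M=-\frac1D\sum_kp_kv^k_j+O(1).$$
The best payoff of player $j\leqslant h$ is $L+M$ with $b_j=0$, and
$\lfloor L+\bar y_j\rfloor$ with $b_j=1$. Hence
$s_j(\bar y_j-M)\geqslant-O(1)$. Summing over $j$ gives
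$\sum_kp_k\langle v^k,s\rangle\leqslant O(1)$. For large $M$, some $k$ with
$x(k)<M$ must therefore have $\langle v^k,s\rangle\leqslant0$, these products
being integers. By playing $0$ at a maximizer of $\langle v^k,s\rangle$ and $M$
elsewhere, player $h+1$ gains at least $\Gamma/4$, a contradiction.
\end{pf}

\begin{thm}\label{goods}
There is an absolute constant $c>0$ such that, for all $n\geqslant3$ and all
$d\geqslant n^2$,
$$c\min\{n,\sqrt{n\ln d}\}\leqslant\varrho(n,d)\leqslant
2\min\{n,\sqrt{n\ln d}\}.$$
\end{thm}

\begin{pf}
The upper bound follows from Corollary \ref{half} and Lemma \ref{goodsup}, since
$2nd\leqslant d^2$. For the lower bound, $\varrho$ is nondecreasing in $d$, so we
can use Lemma \ref{goodslow} with $h=n-2$ and any $D\leqslant d$. Two sign
vectors that differ in one coordinate, together with their opposites, give $D=4$
and $\Gamma=1$. This settles $n<22$.

For $n\geqslant22$ we use the standard random construction of systems with large
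discrepancy. Let $k=\min\{h,\lfloor\log_{11}(d/2h)\rfloor\}$. Since
$d/2h\geqslant\sqrt d/2\geqslant11$, we have $k\geqslant1$, and $k$ is at least a
constant times $\min\{n,\ln d\}$. Choose $k$ disjoint blocks in $[h]$ of length
$l=\lfloor h/k\rfloor\geqslant h/2k$. Fix $s$ and let $v$ be uniform in
$\{\pm1\}^h$. The sum $S$ of the $v_js_j$ over a block is symmetric, with
$\mathbb{E}S^2=l$ and $\mathbb{E}S^4\leqslant3l^2$. By the Paley--Zygmund
inequality, $S\geqslant\sqrt l/2$ with probability at least $3/32>1/11$. The sum
over the remaining coordinates is nonnegative with probability at least $1/2$. By
independence and symmetry, $|\langle v,s\rangle|\geqslant\sqrt{hk/8}$ with
probability at least $11^{-k}$.

Take $11^kh$ independent vectors $v$. The probability that, for some $s$, none of
them satisfies this inequality is at most $2^he^{-h}<1$. Adding the opposites to
a successful choice gives $D=2h\,11^k\leqslant d$ and $\Gamma=\sqrt{hk/8}$.
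\end{pf}

\subsection{Payoffs that are quasi-Leontief in one variable only}

Luo's theorem imposes an order condition on $u_i$ only as a function of $x_i$. In
section \ref{seccompact} the other variables entered through $(R3)$, and this
cannot be avoided. The example is modelled on the many-player matching pennies
game of \cite{as}, each team being replaced by a single player.

\begin{prop}\label{own}
For every real $\epsilon>0$ there is a two-player game on finite comprehensive
subsets of some $\mathbb{N}^d$ such that:

\medskip\noindent
$(1)$ each $u_i$ is quasi-Leontief in $x_i$ and isotone in the other variable;

\noindent
$(2)$ the game has unit jumps;

\noindent
$(3)$ at every point some player has regret greater than $\epsilon$.
\end{prop}

\begin{pf}
For a finite set $I$ let $Z(I)$ be the set of $z\in\{0,1\}^{I\times\{\pm1\}}$
with $z(k,1)+z(k,-1)\leqslant1$ for all $k$, and put $\sg(z)_k=2z(k,1)-1$. For
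$\alpha\in\mathbb{R}^I$ let
$$U(z,\alpha)=\min_{k\in I,\ e=\pm1}\big(z(k,e)-1\big)(e\alpha_k)^+ .$$
This function is inf-preserving in $z$ and its maximum over $Z(I)$ is $0$. If
$U(z,\alpha)\geqslant-\epsilon$, then $\sg(z)_k$ is the sign of $\alpha_k$
whenever $|\alpha_k|>\epsilon$, so
\begin{equation}\label{eqsign}
\sg(z)_k\,\alpha_k\geqslant|\alpha_k|-2\epsilon\quad\hbox{for all }k.
\end{equation}
Let $V=\{\pm1\}^h$, $X_1=Z(V)$ and $X_2=Z([h])$. Write $t=\sg(x_1)$,
$s=\sg(x_2)$, and $|x_i|$ for the sum of the coordinates of $x_i$. Put
$$u_1=U\big(x_1,(\tfrac14\langle v,s\rangle)_{v\in V}\big)+\tfrac12|x_2|,\qquad
u_2=U\Big(x_2,-\tfrac14\sum_{v\in V}t_vv\Big)+\tfrac12|x_1|.$$
One more unit for the opponent changes the first summand by at most $1/2$ and
raises the second by $1/2$. So $(1)$ and $(2)$ hold.

Suppose that both regrets are at most $\epsilon$. The mean of
$|\langle v,s\rangle|$ over $V$ is at least $\sqrt{h/3}$, by H\"older's
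inequality and the moment bounds used above. Applying (\ref{eqsign}) to each
player, we get
$$2^h\big(\tfrac14\sqrt{h/3}-2\epsilon\big)\leqslant
\tfrac14\sum_{v\in V}t_v\langle v,s\rangle\leqslant2h\epsilon,$$
which is false for large $h$.
\end{pf}

\noindent{\bf A final remark:} For positive off-diagonal entries, Theorem
\ref{main} says that the best common bound on the regrets is
$$\min_{\chi\in\{\pm1\}^n}\ \max_{i\in[n]}\ \frac12\Big(\sum_j\lambda_{ij}
+\Big|\sum_j\lambda_{ij}\chi_j\Big|\Big).$$
Take $n\geqslant3$, positive integers $a_1,\dots,a_n$, and $\lambda_{ij}=a_j$ for
$i\neq j$. The bound is then at most $\frac12\sum_ja_j$ exactly when the $a_j$
can be divided into two groups of equal sum. For rational data, deciding whether
$(a)$ of Theorem \ref{main} holds thus contains the partition problem, and is
NP-complete.

\end{document}
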